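# Spectral clustering of weighted conflict matrices with eigenvectors almost orthogonal to the planted partition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether spectral clustering can recover a planted partition from eigenvectors that are asymptotically orthogonal to it. For the algorithm of Tomozei, Massoulié and Marbach, the answer is yes. We consider sparse conflict matrices on $N$ users, with mean degree of order $\omega\le\log N$, whose non-zero entries have a regular density. Once $\omega$ exceeds a constant multiple of $\sqrt{\log N}/\log\log N$, the matrix has eigenvectors that are close in relative $\ell^1$ norm to cluster-constant vectors. They can be found in polynomial time, and the algorithm recovers distinguishable clusters from them. Yet up to a constant multiple of $\sqrt{\log N/\log\log N}$, every unit eigenvector has vanishing inner product with the planted eigenvectors. The recovery result also holds for other entry laws, including 0/1 entries, after a vanishing random rescaling of rows and columns.**

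Keywords: Spectral Clustering, Planted Partition, Sparse Random Matrices, Localization

## I. Introduction

A conflict matrix records how much each pair of users of a recommender system disagree. Tomozei, Massoulié and Marbach [1] use its eigenvectors to split the users into $K$ groups. Their algorithm represents each user by its coordinates in $K-1$ eigenvectors and samples $M$ users. It repeatedly discards one member of the closest sampled pair until $K$ remain, and attaches every user to the nearest survivor. They state, without proof, that this recovers a planted partition whenever the degree parameter $\omega$ diverges. They do not specify which eigenvectors to use or how to normalize them.

The usual proof of such a statement shows that some eigenvectors are close, in Euclidean norm, to vectors that are constant on clusters. Vertices of large degree defeat this argument below the scale $\sqrt{\log N/\log\log N}$. But the algorithm of [1] needs less. Its sample sees only typical coordinates, so it ignores $o(N)$ exceptional ones, even if they carry nearly all of the Euclidean norm. This suggests the question "*Can the algorithm still succeed when no eigenvector is correlated with the planted partition?*"

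We show that it can. Section II gives the model and the results. In section III we bound the effect of high-degree vertices in $\ell^1$, at the cost of a factor $N^{O(1/\log\omega)}$. In section IV we recover a factor $\omega^{-c\omega^2}$, because these vertices are rare. The two factors balance at $\omega\asymp\sqrt{\log N}/\log\log N$. Section V deduces the clustering guarantee, and section VI proves the orthogonality.

## II. Spectral Clustering

For 0/1 matrices, Krivelevich and Sudakov [2] and Benaych-Georges et al. [3] showed that the planted eigenvalues cease to be extreme at $\omega\asymp\sqrt{\log N/\log\log N}$. Alt et al. [4, Remark 1.4] discuss the nearly constant eigenvector of an Erdős–Rényi graph at this crossover, in Euclidean norm. In [5] they prove localization for up to $N^{1/24-\varepsilon}$ extreme eigenvectors, at larger degrees. We know of no clustering guarantee for the eigenvectors of the untrimmed matrix below the crossover scale. Deleting the vertices of large degree works for every diverging $\omega$ [6], [7], but our question concerns the matrix with these vertices left in.

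The users form $K\ge2$ clusters, with $K$ fixed and $|C_k|/N\to\alpha_k>0$. The symmetric matrix $X$ has zero diagonal and independent entries above it. For $x\in C_k$ and $y\in C_\ell$, the entry $X_{xy}$ is non-zero with probability $q_{k\ell}\omega/N$, where $q_{k\ell}$ is fixed. When non-zero, it has a fixed law on $(0,1]$, depending on $k$ and $\ell$. We write $\mathbb E X_{xy}=b_{k\ell}\omega/N$ and assume $b\ne0$. Put
$$\Lambda=N^{1/\log\log N}.$$
The conflict matrix $A$ is of one of two kinds.

- **(D)** $A=X$, and the laws of the non-zero entries have densities $\pi_{k\ell}$ such that $\tau^{-\beta}\pi_{k\ell}(\tau)$ is non-increasing on $(0,1)$, for some $\beta\ge0$. Any Lipschitz density bounded away from zero qualifies.
- **(J)** The laws are arbitrary, and $A_{xy}=t_xt_yX_{xy}$. The $t_x$ are uniform on $[1-1/\Lambda,1]$ and independent of each other and of $X$.

Case (D) is an instance of the planted partition model of [1]. Case (J) perturbs the entries by less than any power of $1/\log N$.

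Let $\bar A$ have entries $b_{k\ell}\omega/N$, including on the diagonal, and let $Q$ be the orthogonal projection on its range. Let $P$ be the projection that replaces a vector by its cluster means. We write $\|\cdot\|$ for the Euclidean and operator norms. Constants depend only on the fixed parameters of the model.

**Theorem 1:** There are constants $\theta_0,\gamma,C>0$ with the following property. Assume (D) or (J), and
$$\theta_0\frac{\sqrt{\log N}}{\log\log N}\le\omega\le\log N.\tag{1}$$
Call an eigenvector $\psi$ of $A$ *aligned* if its eigenvalue has modulus at least $\gamma\omega$ and
$$\|\psi-P\psi\|_1\le C\omega^{-1/2}\|\psi\|_1.$$
Then with high probability, every orthonormal eigenbasis $(\psi_i)$ satisfies
$$\sum_{i:\ \psi_i\text{ not aligned}}\|Q\psi_i\|^2\le C/\omega.$$

Algorithm 1 finds suitable eigenvectors without knowing the clusters. In it, $\bar d$ is the average number of non-zero entries per row.

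**Algorithm 1** Eigenvector selection

SELECT($A,K$)

1: Compute an orthonormal eigenbasis, and rescale each vector $\xi$ so that $\|\xi\|_1=N$.

2: Keep $\xi$ if its eigenvalue has modulus at least $\bar d^{7/8}$ and $\sum_{y:|\xi(y)|>\bar d^{1/4}}|\xi(y)|\le N\bar d^{-1/4}$.

3: Among sets of at most $K-1$ kept vectors, return one that maximizes the number of user pairs whose coordinate vectors are more than $\bar d^{-1/32}$ apart.

**Corollary 1:** In the setting of Theorem 1, assume as in [1] that the rows of $b$ are distinct. Run the algorithm of [1], with fixed $M\ge K$, on the output of Algorithm 1. It misclassifies $o(N)$ users with probability at least $1-\sum_k(1-\alpha_k)^M-o(1)$.

The sum accounts for a sample that misses a cluster. For $K=2$ a single eigenvector is used, and its normalization has no effect on the algorithm of [1].

**Theorem 2:** Assume (D) and (1). There is a constant $\theta_1>0$ such that, if $\omega\le\theta_1\sqrt{\log N/\log\log N}$, then the maximum of $\|Q\psi\|$ over all unit eigenvectors $\psi$ of $A$ tends to zero in probability.

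Under (D), both theorems therefore apply on a range of $\omega$ whose endpoints have a diverging ratio. We do not prove that the lower limit in (1) is necessary, and we do not treat unperturbed 0/1 matrices.

The proofs adapt ideas from Anderson localization. We use the moment method of Aizenman and Molchanov [8], the passage from resolvents to eigenvectors of [9], and Wegner's averaging [10], in a form suited to random edge weights (compare [11]). The role of the $\ell^1$ spectrum on trees was brought out by Aizenman and Warzel [12]. Theorem 2 rests on the classical resonance mechanism described in [5].

## III. Hubs

We assume (1) and take $N$ large. The constants $c,C$ may change between lines and never depend on $\theta_0$. We write $x\sim y$ when $A_{xy}\ne0$, and degrees refer to this graph. Put $d=\omega\max q_{k\ell}$.

Choose $\gamma\in(0,1/2)$ so that the non-zero eigenvalues of $\bar A$ have moduli in $[2\gamma\omega,\omega/(2\gamma)]$. Set
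$$J=\{E\in\mathbb R:\gamma\omega\le|E|\le\omega/\gamma\},\qquad J'=\{E\in\mathbb R:\gamma\omega/2\le|E|\le2\omega/\gamma\}.$$

We shall also need principal submatrices, on sets $V$ that omit at most $\log N$ users. Fix such a $V$ and make the following definitions within it. For a small constant $\delta\in(0,1)$, the set $H$ of *hubs* consists of the vertices of degree greater than $\delta\omega^2$. Obtain $A_0$ from $A$ by zeroing the rows and columns of hubs. Obtain $A_1$ from $A_0$ by zeroing those of the vertices whose degree in $A_0$ exceeds $16d$. Write $W_j=A_j-\bar A$.

We use the following result [7, Theorem 2.1]. Consider a graph on $n$ vertices with independent edges of probabilities $p_{xy}$, and put $d_*=n\max p_{xy}$. For $r\ge1$, the following holds with probability at least $1-n^{-r}$. Reduce arbitrarily the weights of the edges meeting any set of at most $10n/d_*$ vertices. If the resulting maximum degree is $d'$, then the resulting matrix is within $Cr^{3/2}(\sqrt{d_*}+\sqrt{d'})$ of the original expected adjacency matrix, in operator norm.

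**Lemma 1:** For a constant $C$ independent of $\delta$, the event
$$\Omega_V=\{\|W_0\|\le C\sqrt\delta\,\omega,\ \ \|W_1\|\le C\sqrt\omega\}$$
has probability at least $1-N^{-100}$.

*Proof:* Put $s=\lceil N/d\rceil$. Any $s$ vertices of degree greater than $16d$ meet at least $8sd$ edges. By the binomial tail bound, such vertices exist with probability at most $2^Ne^{-8sd}\le 2^Ne^{-8N}$.

Up to entrywise error $N^{-2}$, the matrix $X$ is the average of the $N^2$ adjacency matrices $\mathbf 1\{X_{xy}\ge j/N^2\}$. Apply the quoted result to each, with $r=103$, deleting the edges that were removed to form $A_0$ or $A_1$. The remaining degrees are at most $\delta\omega^2$ or $16d$, respectively. In case (J), the factors $t_x$ change the norms by $O(\omega^2/\Lambda)=o(1)$. ∎

We next construct a weight suited to $\ell^1$ estimates. Put
$$B=A_0/C_*+8(A_0-A_1)/\gamma.$$
Fix $C_*$ large and $\delta$ small, so that $\|B\|\le\omega/2$ on $\Omega_V$. On that event define $h=\sum_{j\ge0}(B/\omega)^j\mathbf 1$. Then
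$$h\ge1,\qquad h=1\text{ on }H,\qquad \|h\|\le2\sqrt N,\qquad \sum_yh(y)\le2N,\qquad Bh\le\omega h.$$

If $x$ is a hub of $V$, both $A_0$ and $A_0-A_1$ are entrywise at most their counterparts for $V\setminus\{x\}$. Indeed, $V$ has more hubs, and hence smaller degrees in $A_0$. When both weights are defined, it follows that
$$h^V(y)\le h^{V\setminus\{x\}}(y)\qquad(x\in H,\ y\ne x).\tag{2}$$

For $1\le p\le2$, define
$$\|f\|_{(p)}^p=\sum_y|f(y)|^ph(y)^{2-p}.$$
This is the $L^p$ norm of $f/h$ for the measure with masses $h(y)^2\ge1$. It is therefore non-increasing in $p$. It dominates $\|f\|_p$ and equals $\|f\|$ at $p=2$.

**Lemma 2:** On $\Omega_V$, for $|z|\ge\gamma\omega/2$, the operator $R_0=(z-W_0)^{-1}$ satisfies $\|R_0\|\le C/\omega$. Its operator norm for $\|\cdot\|_{(p)}$ is at most $\Lambda^C$, for every $p\in[1,2]$.

*Proof:* A non-negative symmetric matrix $U$ with $Uh\le mh$ has norm at most $m$ for $\|\cdot\|_{(1)}$. We have
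$$A_1h\le C_*\omega h,\qquad \bar Ah\le2dh,\qquad (A_0-A_1)h\le\gamma\omega h/8.$$
By Riesz–Thorin interpolation with the Euclidean bounds, the $(p)$-norm of $A_0-A_1$ is at most $\gamma\omega/8$, and that of $W_1$ is at most $C\omega^{1/p}$.

Let $1/p_0=1-C'/\log\omega$, with $C'$ a large constant. For $p\ge p_0$, the norm of $W_0$ is at most $\gamma\omega/4$, so that of $R_0$ is at most $4/(\gamma\omega)$. For $p<p_0$, use
$$\|f\|_{(p_0)}\le\|f\|_{(p)}\le(4N)^{C'/\log\omega}\|f\|_{(p_0)}$$
and $\log\omega\ge\frac13\log\log N$. ∎

The weight of a vector on the hubs will be measured by
$$T_p(f)=\sum_{x\in H}w_x|f(x)|^p,\qquad w_x=\sum_{y\sim x}h(y)^{2-p}\in[1,2N].$$
Suppose that $(z-A)f=\varphi$, with $\gamma\omega/2\le|z|\le3\omega/\gamma$. Let $r$ equal $zf$ on $H$ and $A(f\mathbf 1_H)$ off $H$. Then
$$f=R_0(\varphi\mathbf 1_{H^c}+\bar Af+r),\qquad \|r\|_{(p)}^p\le C\omega^2T_p(f).\tag{3}$$
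The identity is checked row by row. The bound follows from Hölder's inequality, since degrees off $H$ are at most $\omega^2$.

Finally, take $V$ to be all users and write $\Omega=\Omega_V$. Let $Z$ consist of the vertices of degree greater than $16d$ and their neighbours. The rows of $A$, $A_0$ and $A_1$ agree outside $Z$. Binomial tails and Markov's inequality give the first bound below with high probability, and on $\Omega$ it implies the second:
$$\sum_{y\in Z}(1+\deg y)^2\le Ne^{-c\omega},\qquad \|(A-\bar A)P\|+\|W_0P\|\le C\sqrt\omega.\tag{4}$$
Let $\lambda_i$ be the eigenvalue of $\psi_i$. Applying (4) to the eigenvectors of $\bar A$ with non-zero eigenvalue gives
$$\sum_{\lambda_i\notin J}\|Q\psi_i\|^2\le C/\omega.\tag{5}$$

## IV. Resolvents

Let $z=E-i\eta$, with $E\in J'$ and $N^{-20}\le\eta\le1$. Within $V$, put $R=(z-A)^{-1}$ and $g_x=R_{xx}$. Given $x\in V$, let $a$ be its column and $D$ its degree. Primes denote objects for $V\setminus\{x\}$. The Schur complement formulas read
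$$g_x=\frac1{z-a^{\mathsf T}R'a},\qquad (R\varphi)(x)=g_x\big(\varphi(x)+a^{\mathsf T}R'\varphi\big).\tag{6}$$
Let $\mathcal F_x$ be generated by the variables of the model that do not involve $x$.

**Lemma 3:** Conditionally on $\mathcal F_x$ and on the set of neighbours of $x$, the expectation of $|g_x|$ is at most $(D+1)\Lambda^2$.

*Proof:* We may assume $D\ge1$. Write $a=t\hat a$, where $t=\max_ya_y$ in case (D) and $t=t_x$ in case (J). Condition also on $\hat a$.

In case (J), $\log t$ has density at most $\Lambda$. In case (D), the density $\kappa(t)$ of $t$ is proportional to $t^{D-1}\prod_y\pi_y(t\hat a_y)$, where $\pi_y$ is the density of $a_y$. With $n=(\beta+1)D$, the function $\kappa(t)/t^{n-1}$ is non-increasing. Hence $1\ge\int_0^t\kappa\ge t\kappa(t)/n$, and $\log t$ has density at most $n$.

Put $S=\hat a^{\mathsf T}R'\hat a$ and $s=t^2|S|$. Since $\operatorname{Im}S\ge0$,
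$$|g_x|^{-1}\ge\max\{\eta,\,|s-|z||\}.$$
On $[|z|/2,3|z|/2]$, the variable $s$ has density at most $C(D+\Lambda)/|z|$. Outside this interval, $|g_x|\le2/|z|$. Integration bounds the expectation by $C(D+\Lambda)\log N$. ∎

Put $\rho=\max\{N^{-1},\omega^{-\delta\omega^2/2}\}$. By (1), $\rho\le\Lambda^{-\delta\theta_0^2/6}$. We choose $\theta_0$ so large that each of the finitely many factors $\Lambda^C$ below is at most $\rho^{-1/100}$.

**Proposition 1:** Let $p\in[1,2]$ satisfy $\eta^{1-p}\le\rho^{-1/2}$. For a deterministic vector $\varphi$, put $f^V=R^V\varphi|_V$ and
$$\sigma=\max_{|V|\ge N-\log N}\mathbb E\,\mathbf 1_{\Omega_V}\Big(\|\varphi|_V\|_{(p)}^p+N\|\bar Af^V\|_\infty^p\Big).$$
Then, for the full matrix, $\mathbb E\,\mathbf 1_\Omega T_p(R\varphi)\le\rho^{1/3}\sigma$.

*Proof:* Let $F_j$ and $G_j$ be the maxima over $|V|=N-j$ of $\mathbb E\,\mathbf 1_{\Omega_V}\|f^V\|_{(p)}^p$ and $\mathbb E\,\mathbf 1_{\Omega_V}T_p(f^V)$, respectively. Lemma 2 and (3) give
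$$F_j\le\Lambda^C(\sigma+G_j).\tag{7}$$

Fix $V$ and $x\in V$. On $\Omega_V\cap\Omega_{V\setminus\{x\}}\cap\{x\in H\}$, equations (2) and (6) and the bound $|g_x|\le1/\eta$ give
$$w_x|f(x)|^p\le\eta^{1-p}|g_x|(D+1)\sum_{y\sim x}h'(y)^{2-p}\Big(|\varphi(x)|^p+\sum_{y'\sim x}|f'(y')|^p\Big).$$
The vectors $h'$ and $f'$ are $\mathcal F_x$-measurable. We drop the indicator of $\Omega_V$, and use Lemma 3 to replace $|g_x|$ by $(D+1)\Lambda^2$.

A sum of independent Bernoulli variables with mean at most $d$ equals $n$ with probability at most $(ed/n)^n$. Therefore
$$\mathbb E\big[(D+1)^2\mathbf 1\{D>\delta\omega^2,\ y\sim x,\ y'\sim x\}\mid\mathcal F_x\big]\le\rho\,(d/N)^{|\{y,y'\}|}.$$
Sum over $y$ and $y'$, using $\sum_yh'(y)^{2-p}\le2N$. The contribution of $x$ is at most
$$\Lambda^C\rho^{1/2}\big(|\varphi(x)|^p+F_{j+1}/N\big).$$

On $\Omega_V$ we always have $w_x|f(x)|^p\le2N^{41}\|\varphi\|_p^p$, and $\|\varphi\|_p^p\le2\sigma$. By Lemma 1, the events $\Omega_V\setminus\Omega_{V\setminus\{x\}}$ contribute at most $N^{-57}\sigma$ in total. Summing over $x$ and using (7), we obtain
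$$G_j\le\Lambda^C\rho^{1/2}(\sigma+G_{j+1})\le\tfrac13\rho^{1/3}(\sigma+G_{j+1}).$$
Iterate up to $j=\lfloor\log N\rfloor$, and there use the crude bound $G_j\le N^{43}\sigma$. ∎

## V. Aligned Eigenvectors

Write $u_k=\mathbf 1_{C_k}/\sqrt N$.

*Proof of Theorem 1:* Apply Proposition 1 with $p=1$, $\eta=N^{-20}$ and $\varphi=u_k$. We have $\|u_k\|_{(1)}\le2\sqrt N$ and
$$N\|\bar Af^V\|_\infty\le C\omega\sqrt N\sum_\ell|u_\ell^{\mathsf T}R^Vu_k|.$$
By the spectral theorem, each term of this sum has integral at most $C\log N$ over $E\in J'$. The expectations defining $\sigma$ depend on $V$ only through its cluster sizes, for which there are at most $(1+\log N)^K$ possibilities. Bounding the maximum by their sum gives
$$\mathbb E\,\mathbf 1_\Omega\int_{J'}T_1(Ru_k)\,dE\le\Lambda\rho^{1/3}\sqrt N.\tag{8}$$

We now pass to individual eigenvectors. Fix $x$, and let $\mathcal N_x$ be the $N^{-10}$-neighbourhood of the spectrum of $A'$. Off $x$, the eigenvector equation reads
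$$\psi_i=\psi_i(x)R'a+(z-\lambda_i)R'\psi_i.$$
For $\lambda_i\in J\setminus\mathcal N_x$ and $|E-\lambda_i|\le\eta$, this and (6) give
$$\langle u_k,\psi_i\rangle=\psi_i(x)\,(Ru_k)(x)/g_x+O(N^{-10}).$$
Multiply by $\psi_i(x)$, take absolute values, average over these $E$, and sum over $i$. Since
$$\sum_{|\lambda_i-E|\le\eta}\psi_i(x)^2\le2\eta|g_x|,\tag{9}$$
we get
$$\sum_{\lambda_i\in J\setminus\mathcal N_x}|\langle u_k,\psi_i\rangle\psi_i(x)|\le\int_{J'}|(Ru_k)(x)|\,dE+O(N^{-9}).$$

By Cauchy–Schwarz and (9), the corresponding sum over $J\cap\mathcal N_x$ is at most $(\int|g_x|\,dE)^{1/2}$, with the integral taken over the $\eta$-neighbourhood of $J\cap\mathcal N_x$. That set is $\mathcal F_x$-measurable and has length $O(N^{-9})$. By Lemma 3, the expectation of this bound is at most $N^{-4}$.

Neither bound depends on the eigenbasis. Multiply by $w_x\le2N$ and sum over hubs and over $k$. By (8) and Markov's inequality, with high probability
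$$\sum_{\lambda_i\in J}\|P\psi_i\|\,T_1(\psi_i)\le\rho^{1/4}\sqrt N.$$
Call an index with $\lambda_i\in J$ *exceptional* if $T_1(\psi_i)>\rho^{1/8}\sqrt N\|P\psi_i\|$. The exceptional indices contribute at most $\rho^{1/8}\le1/\omega$ to $\sum_i\|P\psi_i\|^2$, and $\|Q\psi_i\|\le\|P\psi_i\|$. In view of (5), it remains to show that every other $\psi=\psi_i$ with eigenvalue $\lambda\in J$ is aligned.

Use (3) with $z=\lambda$ and $\varphi=0$:
$$\psi-\bar A\psi/\lambda=R_0W_0\bar A\psi/\lambda+R_0r.$$
By (4) and Lemma 2, the first term on the right has Euclidean norm at most $C\omega^{-1/2}\|P\psi\|$. The second has $\ell^1$ norm at most $\Lambda^C\rho^{1/8}\sqrt N\|P\psi\|$. The projection $P$ is an $\ell^1$ contraction that fixes $\bar A\psi$, and every cluster has size at least $cN$. Hence
$$\|\psi-P\psi\|_1\le2\|\psi-\bar A\psi/\lambda\|_1\le C\omega^{-1/2}\sqrt N\|P\psi\|\le C\omega^{-1/2}\|\psi\|_1.\qquad∎$$

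*Proof of Corollary 1:* With high probability $\bar d\asymp\omega$. If $\|\xi\|_1=N$, then $\|P\xi\|_\infty\le C$. Every aligned vector is therefore kept in step 2.

Conversely, let $\xi$ be kept, with eigenvalue $\lambda$. Split it as $\xi^{\le}+\xi^{>}$ according to whether its entries exceed $\bar d^{1/4}$ in modulus. Outside $Z$,
$$\lambda\xi-\bar A\xi^{\le}=W_1\xi^{\le}+A_1\xi^{>}.$$
Each term on the right has $\ell^1$ norm at most $CN\omega^{3/4}$. By (4), both $\xi$ and $\bar A\xi^{\le}/\lambda$ have $\ell^1$ norm at most $CN\omega^{-1/4}$ on $Z$. Thus $\|\xi-P\xi\|_1\le CN\omega^{-1/8}$. For every set examined in step 3, all but $O(N\omega^{-1/16})$ users consequently lie within $\omega^{-1/16}$ of their cluster mean. Call these users *typical*.

We next exhibit a set that separates the means. For $k\ne\ell$, put
$$e=\sqrt N\big(\mathbf 1_{C_k}/|C_k|-\mathbf 1_{C_\ell}/|C_\ell|\big).$$
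The rows of $b$ are distinct, so $\|\bar Ae\|\ge c\omega$ and $\|Qe\|\ge c$. If $\Pi$ projects on the span of the aligned basis vectors, Theorem 1 gives $\|\Pi e\|\ge\|Q\Pi e\|\ge c-o(1)$. Since $\sum_i\|P\psi_i\|^2=K$, some aligned $\psi_i$ has $|\langle\psi_i,e\rangle|\ge c\|P\psi_i\|$. Also $\|\psi_i\|_1\le2\sqrt N\|P\psi_i\|$. After rescaling, its means on $C_k$ and $C_\ell$ thus differ by at least $c$.

Between these two values, its $K$ cluster means leave a gap of length $c/K$, which cuts the clusters into two groups. Start with all clusters in one part. Whenever two share a part, add the vector for that pair and refine by its cut. After at most $K-1$ steps, all cluster means are at distance at least $c/K$.

This set separates a fraction $1-\sum_k\alpha_k^2-o(1)$ of the user pairs. In the returned set, the means must then be at least $\bar d^{-1/32}/2$ apart, since otherwise it would lose a further positive fraction of the pairs. This distance is much larger than $\omega^{-1/16}$.

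With the stated probability, the $M$ sampled users are all typical and meet every cluster. While more than $K$ remain, the closest pair belongs to a single cluster. Exactly one user per cluster therefore survives, and every typical user is classified correctly. ∎

## VI. Resonances

We prove Theorem 2 by adding one user. If an eigenvector were correlated with the partition, the new user would receive more weight than exchangeability allows.

*Proof of Theorem 2:* Under (D) there is $\tau_0\in(0,1)$ such that the densities are bounded below on every compact subset of $(0,\tau_0]$. Put
$$m=(10/(\gamma\tau_0))^2,\qquad n=\lceil m\omega^2\rceil,\qquad\eta=\omega^{-5n},\qquad p=1+\delta/(40m).$$
For $\theta_1$ small enough, we have $\rho=\omega^{-\delta\omega^2/2}$ and $\eta^{-3}\le N^{p-1}$. In particular $\eta\ge N^{-1/10}$ and $\eta^{1-p}\le\rho^{-1/2}$.

*Step 1: most columns of $R$ are small.* Apply Proposition 1 to the coordinate vector $\varphi=e_y$. Exchangeability within clusters gives, for every admissible $V\ni y$,
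$$\mathbb E\,\mathbf 1_{\Omega_V}h(y)\le C,\qquad \mathbb E|(R^Vu_k)(y)|^2\le C/(N\eta^2).$$
Therefore $\sigma\le C+N(C\omega/(N\eta))^p\le C$. In (3), both $\|r\|$ and $\|\bar ARe_y\|$ tend to zero in probability. So $\|Re_y\|\le C/\omega$ with probability $1-o(1)$, uniformly in $y$ and $E\in J'$.

Since $\|Re_y\|^2=\operatorname{Im}g_y/\eta$, the statistic
$$\frac1N\sum_y\min\{1,\omega^{3/2}\operatorname{Im}g_y/\eta\}$$
has expectation $o(1)$. Deleting a vertex $x$ changes $R$ by $Re_xe_x^{\mathsf T}R/g_x$, which has trace norm at most $1/\eta$. Changing one row and column therefore moves the statistic by at most $2\omega^{3/2}/(N\eta^2)\le N^{-3/4}$.

Apply McDiarmid's inequality and a union bound over the grid $\mathcal E=\eta\mathbb Z\cap J'$. With high probability, at every $E\in\mathcal E$, all but $o(N)$ users satisfy
$$\|Re_y\|\le\omega^{-3/4}.\tag{10}$$

*Step 2: consequences of a correlated eigenvector.* Fix $\varepsilon>0$ and a unit eigenvector $u$ of $\bar A$ with non-zero eigenvalue. Let $\mathcal B$ be the event that $\Omega$, (4) and the conclusion of Step 1 hold, and that some unit eigenvector $\psi$ has $|\langle\psi,u\rangle|\ge\varepsilon$. It suffices to prove $\mathbb P(\mathcal B)\to0$.

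On $\mathcal B$, the eigenvalue of $\psi$ lies in $J$, by (5). Choose $E\in\mathcal E$ within $\eta$ of it, and put $v=Ru$. Then $\|v\|\le1/\eta$ and $|u^{\mathsf T}v|\ge\varepsilon^2/(2\eta)$. On some cluster $C_\ell$, the constant value $\zeta$ of $\bar Av$ consequently satisfies
$$|\zeta|\ge\gamma\omega\varepsilon^2/(\eta\sqrt N).$$
In particular, $q_{k\ell}>0$ for some $k$.

For $y\in C_\ell\setminus Z$ we have $zv(y)=u(y)+\zeta+(W_1v)(y)$, and $\|W_1v\|\le C\sqrt\omega/\eta$. Let $Y$ be the set of $y\in C_\ell\setminus Z$ that satisfy (10) and $|zv(y)-\zeta|\le|\zeta|/2$. It contains all but $o(N)$ members of $C_\ell$. For $y\in Y$,
$$|zg_y-1|=|(ARe_y)(y)|\le4\sqrt d\,\omega^{-3/4}=o(1).$$

*Step 3: adding a resonant user.* Add a user $x$ to $C_k$, with an independent column $a$ whose entries have the same laws as before. Extend $u$ to be constant on the enlarged cluster, and let $R^+$ be the enlarged resolvent.

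By (10), each $y\in Y$ has at most $\omega^{20}$ partners $y'$ with $|R_{yy'}|>\omega^{-10}$. At least $(cN)^n/n!$ subsets of $Y$ of size $n$ contain no such pair. Given $A$, the neighbours of $x$ form one of these subsets with probability at least
$$(c\omega)^ne^{-2d}/n!\ge\omega^{-2n}.$$

Write the $n$ weights as $a=t\hat a$, where $t$ is the first weight, and restrict to $\hat a\in\{1\}\times[1/2,1]^{n-1}$. Then $S=\hat a^{\mathsf T}R\hat a$ satisfies
$$\operatorname{Re}S=(1+o(1))\|\hat a\|^2/E,\qquad \operatorname{Im}S=\eta\|R\hat a\|^2\le n^2\eta.$$
By the choice of $m$, the equation $t^2\operatorname{Re}S=E$ has a root $t_*\in[c,\tau_0/2]$. For $|t-t_*|\le\eta$, we have $|z-t^2S|\le3n^2\eta$.

The Jacobian of these coordinates is $t^{n-1}$, and the densities are bounded below on the range used. Such weights therefore have probability at least $c^n\eta$. They also satisfy
$$|u(x)+a^{\mathsf T}v|\ge cn\varepsilon^2/(\eta\sqrt N).$$
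Define $\Xi_k=\sum_{E\in\mathcal E}\eta^2|(R^+u)(x)|^2$. By (6), on $\mathcal B$ there is thus a $k$ with
$$\mathbb E[\Xi_k\mid A]\ge\omega^{-2n}c^n\eta\cdot\frac{c\,\varepsilon^4}{n^2\eta^2N}\ge\frac{\omega^n}{N}.$$

On the other hand, the spectral theorem gives $\sum_{E\in\mathcal E}\eta^2\|R^+u\|^2\le C$. The new user is exchangeable with the other members of its cluster, so $\mathbb E\,\Xi_k\le C/N$ for each $k$. Hence $\mathbb P(\mathcal B)\le CK\omega^{-n}\to0$. ∎

## References

[1] D.-C. Tomozei, L. Massoulié, P. Marbach, *Spectral clustering and Markov tree models for collaborative filtering*.

[2] M. Krivelevich, B. Sudakov, *The largest eigenvalue of sparse random graphs*, Combin. Probab. Comput. 12, 2003.

[3] F. Benaych-Georges, C. Bordenave, A. Knowles, *Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs*, Ann. Probab. 47, 2019.

[4] J. Alt, R. Ducatez, A. Knowles, *Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs*, arXiv:2106.12519.

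[5] J. Alt, R. Ducatez, A. Knowles, *Localized phase for the Erdős–Rényi graph*, arXiv:2305.16294.

[6] U. Feige, E. Ofek, *Spectral techniques applied to sparse random graphs*, Random Structures Algorithms 27, 2005.

[7] C.M. Le, E. Levina, R. Vershynin, *Concentration and regularization of random graphs*, Random Structures Algorithms 51, 2017; arXiv:1506.00669.

[8] M. Aizenman, S. Molchanov, *Localization at large disorder and at extreme energies: an elementary derivation*, Comm. Math. Phys. 157, 1993.

[9] M. Aizenman, *Localization at weak disorder: some elementary bounds*, Rev. Math. Phys. 6, 1994.

[10] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B 44, 1981.

[11] F. Klopp, S. Nakamura, *A note on Anderson localization for the random hopping model*, J. Math. Phys. 44, 2003.

[12] M. Aizenman, S. Warzel, *Resonant delocalization for random Schrödinger operators on tree graphs*, J. Eur. Math. Soc. 15, 2013.
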